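# A Short Proof of Almost Sure Sparse Channel Recovery From 3L DTFT Beam Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a uniform linear array with $N$ antennas that observes an $L$-path channel, without noise, through Discrete-Time Fourier Transform (DTFT) beams. Kapetanović's main result on this problem is that if $N\ge 2L$, then any $3L$ distinct beams determine the angles of arrival (AoAs) with probability 1 through a linear system. We give a proof that consists of one polynomial division and one dimension count. It applies to fixed beams, non-zero path gains and AoAs with a joint density, and it also yields recovery from $2L$ DFT beams. The original theorem further asserts that the linear system has a one-dimensional null space for every choice of beams. We show that this fails for some beams, determine exactly which, and prove it for all the others. The additional solutions do not affect AoA recovery.

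**Index Terms:** Sparse channel estimation, angle of arrival estimation, analog beams, DFT beams, Prony's method, identifiability.

## I. INTRODUCTION

A mmWave receiver with analog beamforming sees its antenna signals only through projections onto beams, and each projection costs training time. The array may be large, while the channel usually has few paths. It is therefore desirable that the number of beams be governed by the number of paths $L$ rather than the number of antennas $N$.

Kapetanović [1] obtained such a result for DTFT beams. He represented the measurements as samples of a rational function with $3L+1$ coefficients, whose denominator encodes the AoAs. His main theorem [1, Th. 4] states that if $N\ge2L$, then any $3L$ beams determine these coefficients up to scale with probability 1. His proof first treats a special set of beams and then exchanges them, one at a time, for the prescribed ones. We know of no other proof for arbitrary beams. All our references to [1] concern version 2 of the preprint.

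Several other works are close to the argument given here. Encoding frequencies as roots of a polynomial goes back to Prony [2]. For DFT samples, the rational structure underlies the ESPIRA method of Derevianko, Plonka and Petz [3], and Guo and Blu [4] give an exact two-sample formula for one frequency. Beamspace ESPRIT [5] restores shift invariance after beamforming by projecting out two boundary vectors; see also [6, Prop. 1]. Our division step extends that device from a single shift to a polynomial of degree $L$. Almost sure rank arguments for Vandermonde structures are also well established in harmonic retrieval [7].

The linear system studied here is that of [1]. Our contribution is a direct proof that needs no special set of beams and describes the whole null space. Beyond elementary linear algebra and conditioning, it uses only the invertibility of a Vandermonde matrix with distinct nodes.

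One qualification is necessary: [1, Th. 4] is false as printed for certain beams, for example $3L$ DFT beams. We prove its conclusion for every set of beams for which it is true, and we prove AoA recovery for all sets of at least $3L$ distinct beams.

Section II sets up the problem and reviews the earlier proof. Section III contains the new proof. Section IV specializes it to the beam choices of [1], Section V treats recovery of the channel, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The channel has $L\ge1$ paths with normalized AoAs $\theta_0,\dots,\theta_{L-1}\in[-1,1)$ and complex gains $g_0,\dots,g_{L-1}$. We assume $N\ge 2L$ throughout and write $\omega_j=e^{i\pi\theta_j}$.

The receiver uses $K$ fixed beams with distinct angles $\phi_k\in[-1,1)$; repeating a beam would only repeat a measurement. The sampling points are $z_k=e^{i\pi\phi_k}$, and $\mathbf z=[z_0\ \dots\ z_{K-1}]^T$. The noiseless measurements are $s_k=s(z_k)$, where

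$$
s(z)=\sum_{j=0}^{L-1}g_j\,d_{\theta_j}(z),\qquad d_\theta(z)=\sum_{n=0}^{N-1}e^{-i\pi n\theta}z^n. \tag{1}
$$

"With probability 1" refers to any distribution of the channel with the following two properties:

- All gains are non-zero with probability 1.
- The conditional distribution of each AoA, given the other AoAs, has no atoms.

The second property holds if the AoAs have a joint density, or if they are independent with continuous distributions. The gains may be deterministic or may depend on the AoAs. Independent uniform AoAs with Gaussian gains are a special case.

### B. Problem Formulation

Let $\mathcal P_m$ be the space of complex polynomials of degree less than $m$. For a polynomial $p$, denote its vector of samples by

$$
[p]=\big(p(z_0),\dots,p(z_{K-1})\big)^T .
$$

For a space $\mathcal V$ of polynomials, let $[\mathcal V]=\{[p]:p\in\mathcal V\}$. Invertibility of Vandermonde matrices gives two facts:

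- **(V1)** $\dim[\mathcal P_m]=\min(K,m)$.
- **(V2)** For any $N$ distinct angles $\theta\in[-1,1)$, the polynomials $d_\theta$ form a basis of $\mathcal P_N$.

Define the $2L$-dimensional space

$$
\mathcal U=\mathcal P_L+z^N\mathcal P_L=\operatorname{span}\{1,\dots,z^{L-1},z^N,\dots,z^{N+L-1}\}.
$$

The linear system of [1] asks for $v\in\mathcal P_{L+1}$ and $u\in\mathcal U$ such that

$$
s_k\,v(z_k)=u(z_k),\qquad 0\le k\le K-1. \tag{2}
$$

In [1] it is written $\mathbf B(\mathbf z)\mathbf t=\mathbf 0$, where $\mathbf t$ lists the $3L+1$ coefficients of $(v,u)$. The geometric series gives

$$
(z/\omega_j-1)\,d_{\theta_j}(z)=\omega_j^{-N}z^N-1. \tag{3}
$$

Consequently, the polynomials

$$
v^{\rm rat}(z)=\prod_{j=0}^{L-1}(z/\omega_j-1),\qquad u^{\rm rat}(z)=v^{\rm rat}(z)\,s(z)
$$

satisfy $u^{\rm rat}\in\mathcal U$ and solve (2). Their coefficient vector is denoted by $\mathbf t^{\rm rat}$. We distinguish two questions:

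1. Is $v$ a multiple of $v^{\rm rat}$ in every solution of (2)?
2. Is $\mathbf t$ a multiple of $\mathbf t^{\rm rat}$ in every solution of (2)?

Question 1 is the one that matters for the AoAs. According to [1, Th. 4], both answers are yes with probability 1 whenever $K\ge3L$. We will see that the second answer depends on the number

$$
\rho=\dim[\mathcal U]\le 2L. \tag{4}
$$

This is the rank of the $2L$ columns of $\mathbf B(\mathbf z)$ that multiply the coefficients of $u$. It does not depend on the AoAs or the gains.

### C. The Earlier Proof

The argument in [1] has two stages. The first assumes that $2L$ sampling points have a common $N$th power. It clears denominators, splits each numerator into two blocks, and uses two rounds of interpolation to identify $v$ and then $u$. The second stage selects a non-zero minor of $\mathbf B(\mathbf z)$ and replaces the $2L$ special points successively. Each replacement requires the new point to avoid the roots of a determinant with probability 1. This last step is not always valid, since some of those roots may not depend on the channel.

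The proof below uses neither stage.

## III. RECOVERY BY POLYNOMIAL DIVISION

The idea is that, modulo $\mathcal U$, multiplication by $v$ merely scales path $j$ by the number $v(\omega_j)$. If the sampled paths are linearly independent modulo $[\mathcal U]$, then (2) forces all these numbers to vanish.

**Theorem 1.** *Assume the model of Section II-A, with $N\ge2L$ and $K\ge\rho+L$ distinct beams. In particular, any $K\ge3L$ distinct beams are allowed. With probability 1, the solutions of (2) are exactly the pairs*

$$
(v,u)=(c\,v^{\rm rat},\ c\,u^{\rm rat}+h),\qquad c\in\mathbb C,\quad h\in\mathcal U,\quad [h]=\mathbf 0. \tag{5}
$$

*Proof.* For each $j$, let

$$
\mathcal H_j=[\mathcal U]+\operatorname{span}\{[d_{\theta_l}]:l\ne j\}.
$$

This space has dimension less than $\rho+L$ and is determined by the AoAs other than $\theta_j$. It contains $[d_\theta]$ for at most $N-1$ angles $\theta$. Otherwise, by (V2), it would contain $[\mathcal P_N+\mathcal U]=[\mathcal P_{N+L}]$, whose dimension by (V1) is $\min(K,N+L)\ge\rho+L$. Conditioning on the other AoAs, for each $j$ in turn, shows that with probability 1

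$$
[d_{\theta_j}]\notin\mathcal H_j\quad\text{and}\quad g_j\ne0,\qquad 0\le j\le L-1. \tag{6}
$$

Assume (6), which also implies that the $\omega_j$ are distinct. Let $(v,u)$ solve (2). Division with remainder gives $v=v(\omega_j)+(z/\omega_j-1)q_j$ with $q_j\in\mathcal P_L$. By (1) and (3),

$$
v\,s=\sum_{j=0}^{L-1}g_jv(\omega_j)\,d_{\theta_j}+\sum_{j=0}^{L-1}g_j\,(\omega_j^{-N}z^N-1)\,q_j. \tag{7}
$$

The second sum lies in $\mathcal U$, and $[vs]=[u]\in[\mathcal U]$. Hence $g_jv(\omega_j)[d_{\theta_j}]\in\mathcal H_j$ for every $j$, and (6) gives $v(\omega_j)=0$. Since $\deg v\le L$, we have $v=c\,v^{\rm rat}$ for some $c$. For such a $v$, equation (2) says precisely that $[u-c\,u^{\rm rat}]=\mathbf 0$, which is (5). $\square$

This answers Question 1 for every set of at least $3L$ distinct beams. It also answers Question 2.

**Corollary 1.** *Assume $N\ge2L$ and $K\ge3L$ distinct beams. If $\rho=2L$, then with probability 1 every solution of $\mathbf B(\mathbf z)\mathbf t=\mathbf 0$ is a multiple of $\mathbf t^{\rm rat}$. If $\rho<2L$, this conclusion fails for every channel.*

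*Proof.* The polynomials $h$ in (5) form a space of dimension $2L-\rho$. If this space is zero, Theorem 1 gives the claim. Otherwise, take $h\neq0$ in it. The pair $(0,h)$ solves (2) for every channel, and it is not a multiple of $(v^{\rm rat},u^{\rm rat})$ because $v^{\rm rat}\ne0$. $\square$

Corollary 1 is [1, Th. 4] with the necessary and sufficient condition on the beams supplied. The proof of the main result is now complete, and the remaining sections give consequences.

## IV. CHOICE OF BEAMS

The number $\rho$ is the rank of a Vandermonde matrix with some exponents omitted. Rank loss in such matrices is studied as an ambiguity problem for thinned arrays; see [8]. The cases needed here can be computed directly.

### A. Almost All Beams

If $K\ge2L$, then $\rho=2L$ for Lebesgue-almost every choice of beam angles. To see this, consider the determinant of the matrix $(z_k^n)$ with $0\le k\le2L-1$ and $n\in\{0,\dots,L-1,N,\dots,N+L-1\}$. The exponents are distinct, so different permutations contribute different monomials to the determinant. It is therefore a non-zero trigonometric polynomial in the beam angles, and its zero set has measure zero.

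Thus [1, Th. 4] holds as printed for almost every $\mathbf z$. It also holds if the beam angles are drawn from a joint density, independently of the channel.

### B. Shifted DFT Beams

Fix a real number $\gamma$. Following [1], we call $z_k$ a *$\gamma$-shifted DFT point* if $z_k^N=e^{i\gamma}$.

**Lemma 1.** *If at least $L$ of the distinct sampling points are $\gamma$-shifted DFT points and exactly $m$ are not, then $\rho=L+\min(L,m)$.*

*Proof.* Every $h\in\mathcal U$ can be written uniquely as $h=a+(z^N-e^{i\gamma})b$ with $a,b\in\mathcal P_L$. It vanishes at the shifted DFT points if and only if $a=0$. It then vanishes at the other $m$ points if and only if $b$ does. By (V1), this gives $2L-\rho=L-\min(L,m)$. $\square$

The other two recovery results of [1], namely its Theorem 3 and Corollary 1, now follow. Let $a^{\rm rat}\in\mathcal P_L$ be the remainder of $u^{\rm rat}$ on division by $z^N-e^{i\gamma}$.

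**Corollary 2.** *Assume $N\ge2L$ and that at least $2L$ of the distinct sampling points are $\gamma$-shifted DFT points. With probability 1, the following hold.*

1. *If at least $L$ sampling points are not $\gamma$-shifted DFT points, then every solution of (2) is a multiple of $(v^{\rm rat},u^{\rm rat})$.*
2. *If all sampling points are $\gamma$-shifted DFT points, then the solutions $(v,a)\in\mathcal P_{L+1}\times\mathcal P_L$ of the reduced system $[vs]=[a]$ are exactly the multiples of $(v^{\rm rat},a^{\rm rat})$.*

*Proof.* In the first case, $K\ge3L$ and $\rho=2L$, so Corollary 1 applies. In the second, $\rho=L$ and $K\ge2L$, so Theorem 1 applies. Since $\mathcal P_L\subset\mathcal U$, every solution has $v=c\,v^{\rm rat}$. For this $v$, the system reads $[a]=c[u^{\rm rat}]=c[a^{\rm rat}]$, which by (V1) is equivalent to $a=c\,a^{\rm rat}$. $\square$

The hypothesis on the additional points in part 1 is used in the proof of [1, Th. 3], although the statement there omits it.

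### C. Necessity of the Qualifications

Let $N>2L$ and $K=3L$, and let at least $2L+1$ sampling points be $N$th roots of unity. These beams satisfy the printed hypotheses of [1, Ths. 3 and 4]. However, Lemma 1 gives $\rho<2L$, so the null space is never one-dimensional. The smallest example has $L=1$ and $N=K=3$, with the cube roots of unity as sampling points. There, $(v,u)=(0,z^3-1)$ solves (2) for every channel.

The words "with probability 1" cannot be removed from Theorem 1 either. Take $L=1$, $N=3$ and the sampling points $e^{2\pi i/3},e^{-2\pi i/3},-1$, so that $\rho=2$. For $\theta_0=0$, the measurements are $(0,0,g_0)$. Then $(v,u)=(1,\ g_0(1-z^3)/2)$ solves (2), although $v$ is not a multiple of $v^{\rm rat}=z-1$.

## V. AOA AND GAIN RECOVERY

The additional solutions in (5) change only $u$, so they do not obstruct recovery of the channel.

**Corollary 3.** *Under the hypotheses of Theorem 1, with probability 1, every solution of (2) with $v(0)=(-1)^L$ has $v=v^{\rm rat}$. Moreover, up to the order of the paths, no other channel with at most $L$ paths gives the same measurements.*

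*Proof.* Assume (6). Since $v^{\rm rat}(0)=(-1)^L$, the normalization forces $c=1$ in (5).

Suppose that a channel with at most $L$ paths gives the same measurements. Its own pair of polynomials, formed as in Section II-B, solves (2) with $v\ne0$. By (5), this $v$ has exactly the roots $\omega_0,\dots,\omega_{L-1}$, so the AoAs agree. The vectors $[d_{\theta_j}]$ are linearly independent by (6), so the gains agree as well. $\square$

This justifies the procedure of [1, Sec. V] in the noiseless case, even when its matrix is rank deficient. One takes any solution of the normalized system, for instance the one given by the pseudo-inverse. The roots of $v$ give the AoAs, and a linear system then gives the gains.

## VI. CONCLUSIONS AND FUTURE WORK

For $N\ge2L$, non-zero gains and AoAs with a joint density, any $3L$ distinct fixed DTFT beams recover an $L$-path channel from noiseless measurements with probability 1. The same holds for any $2L$ distinct DFT beams with a common shift. Both counts are instances of the condition $K\ge\rho+L$: the unknown numerator occupies $\rho\le2L$ dimensions of the measurement space, and $L$ more dimensions separate the paths. For $K\ge3L$, the null space is almost surely one-dimensional exactly when $\rho=2L$.

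We have not treated noise. The distances from the vectors $[d_{\theta_j}]$ to the spaces $\mathcal H_j$ are natural quantities for a future stability analysis and for beam design.
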